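\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ssf}{\mathsf{S}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title[Optimal error bounds for bistochastic kernels]
{Optimal error bounds for the low rank approximation of bistochastic kernel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 65F55; Secondary: 65F15, 68Q17}
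\keywords{kernel methods; bistochastic normalization; randomly pivoted Cholesky; trace norm; minimax error}

\begin{document}

\begin{abstract}
We derive sharp trace norm error bounds for the bistochastic normalization of a low rank approximation of an $N\times N$ kernel matrix. The bound of Vales and Giannakis for this problem is proportional to $\sqrt N$ times the relative trace error of the kernel approximation. Under the same hypotheses, we remove the factor $\sqrt N$ and replace the trace of the residual by its operator norm. For randomly pivoted Cholesky with a randomly chosen number of pivots of order $r$, this gains a total factor of order $r\sqrt N$, and the rank that guarantees a well defined normalization no longer grows with $N$. Over an explicit range of parameters, we prove a matching lower bound for every randomized adaptive algorithm that reads $Nr$ kernel entries. We apply the results to kernel matrices whose eigenvalues decay like $i^{-\alpha}$, for which the earlier bound is of order $\sqrt N\,r^{1-\alpha}$ and the minimax error is shown to be of order $r^{-\alpha}$.
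\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Many methods of data analysis rely on the eigenvectors of a kernel matrix that has been rescaled by its row sums. Examples include spectral clustering and diffusion maps. Among the available rescalings, the bistochastic normalization of Coifman and Hirn \cite{CH} is given in closed form and produces a matrix that is both symmetric and Markov.

For a large dataset, even the row sums are too expensive to compute, because together they involve every kernel entry. Vales and Giannakis \cite{VG} avoid this cost by normalizing a rank-$r$ partial Cholesky approximation in place of the kernel matrix, which gives an eigenvalue decomposition (EVD) in $O(Nr^2)$ operations for $N$ samples. Their main theorem bounds the resulting error in the trace norm. For a fixed kernel, data distribution and rank, however, the bound grows like $\sqrt N$. It therefore does not certify a fixed accuracy at a cost linear in $N$.

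In this work we determine the correct order of this error. Write $K$ and $\tilde K$ for the kernel matrix and its approximation, and $P$ and $\tilde P$ for their bistochastic normalizations. When $K$ has unit diagonal and the normalization constants are of their natural size, we improve
$$\norm{P-\tilde P}_*\lesssim\frac{\tr(K-\tilde K)}{\sqrt N}
\qquad\text{to}\qquad
\norm{P-\tilde P}_*\lesssim\frac{\norm{K-\tilde K}}{N}$$
where $\norm{\cdot}_*$ is the trace norm and $\norm{\cdot}$ the operator norm (Theorem \ref{thm:bistoch}). For randomly pivoted Cholesky (RPC) with a random stopping index, we obtain an error of order $\zeta/(Nr)$, where $\zeta$ bounds the expected trace error after $r/3$ pivots (Corollary \ref{cor:bistoch}). We then show that no algorithm reading $Nr$ entries does better in the worst case, including in its dependence on the normalization constants (Theorem \ref{thm:minimax}).

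The rest of Section \ref{sec:intro} fixes the notation and recalls known results on RPC. Section \ref{sec:approx} discusses earlier work and defines the approximations that we study. The upper and lower bounds are stated in Section \ref{sec:error} and applied to algebraic eigenvalue decay in Section \ref{sec:application}, and Section \ref{sec:conclusion} concludes. The estimates for RPC are proved in Appendix \ref{app:rpc} and the remaining results in Appendix \ref{app:proof}.

\subsection{Normalized kernels}\label{sec:kernel}
Let $K_{ij}=k(u_i,u_j)$ be the matrix of a kernel function $k$ on samples $u_0,\ldots,u_{N-1}$. We need only the following properties, which hold in the setting of \cite{VG}.

\begin{assumption}\label{asm:kernel}
The matrix $K\in\Rbb^{N\times N}$ is positive semidefinite and has positive entries.
\end{assumption}

With $1_N$ the vector of ones, set
$$d=K1_N\qquad D=\diag(d)\qquad q=KD^{-1}1_N\qquad Q=\diag(q).$$
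The symmetric and bistochastic normalizations of $K$ are
$$L=D^{-1/2}KD^{-1/2}\qquad P=D^{-1}KQ^{-1}KD^{-1}.$$
We write $d_{\min}$ and $q_{\min}$ for the smallest entries of $d$ and $q$, and $\kappa=\max_iK_{ii}$. Every entry of $K$ is at most $\kappa$, and the entries of $q$ sum to $N$. Hence
\begin{equation}\label{eq:qrange}
\frac{d_{\min}}{N\kappa}\leq q_{\min}\leq1.
\end{equation}
For a continuous positive kernel and samples from a compact set, the quantities $\kappa$, $d_{\min}/N$ and $q_{\min}$ lie between positive constants independent of $N$. This is the natural size referred to above.

We denote the eigenvalues of $K$ by $\lambda_0\geq\lambda_1\geq\cdots$ and the best rank-$j$ trace norm error by $\tau_j=\sum_{i\geq j}\lambda_i$. Inequalities between symmetric matrices refer to the positive semidefinite order, and $\norm{\cdot}_F$ is the Frobenius norm.

\subsection{Partial Cholesky factorization}\label{sec:cholesky}
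RPC \cite{CETW} starts from the residual $E_0=K$. At step $j$ it draws a pivot $i$ with probability $E_j(i,i)/\tr E_j$ and sets
$$E_{j+1}=E_j-\frac{E_j(:,i)E_j(i,:)}{E_j(i,i)}.$$
If a residual vanishes, all later ones are defined to be zero. The matrix $K_j=K-E_j$ has rank at most $j$ and is obtained in factored form from $N(j+1)$ entries of $K$ in $O(Nj^2)$ operations. Since $0\leq E_{j+1}\leq E_j$, every $K_j$ and every average of these matrices satisfies the following assumption of \cite{VG}.

\begin{assumption}\label{asm:psd}
The approximation satisfies $0\leq\tilde K\leq K$. Its residual is denoted by $E=K-\tilde K$.
\end{assumption}

Our results take as input any bound on the expected trace error $\zeta_j=\Ebb\tr E_j$. We record three known ones.

\begin{theorem}\label{thm:rpc}
The RPC residuals satisfy the following.
\begin{enumerate}
\item \cite[Theorem 2.3]{CETW} For $0<\epsilon\leq1$ and $\tau_{r'}>0$, we have $\zeta_j\leq(1+\epsilon)\tau_{r'}$ whenever $j\geq r'/\epsilon+r'\log(\tr K/(\epsilon\tau_{r'}))$.
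\item \cite[Corollary 3.3]{DG} If $\lambda_i\leq C(i+1)^{-\alpha}$ for all $i$, with $\alpha>1$, then
$$\zeta_j\leq C\Bigl(\frac{\pi e}{\alpha\sin(\pi/\alpha)}\Bigr)^\alpha(j+1)^{1-\alpha}.$$
\item For $r'\geq2$, we have $\zeta_j\leq3\tau_{r'}$ whenever $j\geq2r'\lceil\log_2(8r')\rceil$.
\end{enumerate}
\end{theorem}

The third statement is a coarse consequence of the methods of \cite{CETW} and of Epperly \cite{Epperly}. We include its derivation in Appendix \ref{app:rpc}.

\section{Normalized kernel approximation}\label{sec:approx}
The Nystr\"om method has long been used to approximate normalized kernel matrices \cite{Fowlkes}. Its analysis is complicated by the fact that $\tilde K$ can have negative entries, as emphasized in \cite[Section 4.2]{WGM}. Pourkamali-Anaraki \cite{PA} bounds the operator norm error of the symmetric normalization, assuming a small relative error in the row sums. The closest work to ours is \cite{VG}, whose trace norm bounds are the only ones we know for the present bistochastic problem.

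The theory of RPC for the unnormalized matrix has advanced since then. There are now sharper trace bounds \cite{Epperly,DG}, as well as operator norm bounds with logarithmic factors \cite{Epperly,FMSXZ}. Inserting them into the analysis of \cite{VG} does not remove the factor $\sqrt N$, which arises in the normalization step.

\subsection{Symmetric and bistochastic normalization}
Following \cite{VG}, we set
$$\tilde d=\tilde K1_N\qquad\tilde D=\diag(\tilde d)\qquad
\tilde q=\tilde K\tilde D^{-1}1_N\qquad\tilde Q=\diag(\tilde q)$$
and
$$\tilde L=\tilde D^{-1/2}\tilde K\tilde D^{-1/2}\qquad
\tilde P=\tilde D^{-1}\tilde K\tilde Q^{-1}\tilde K\tilde D^{-1}.$$
We call $\tilde L$ well defined if $\tilde d$ has positive entries, and $\tilde P$ well defined if both $\tilde d$ and $\tilde q$ do. In that case $\tilde P1_N=1_N$, and we write
$$\delta_d=\min_i\min(d_i,\tilde d_i)\qquad\delta_q=\min_i\min(q_i,\tilde q_i).$$
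If $\tilde K=FF^\top$ with $F\in\Rbb^{N\times r}$, the algorithm of \cite{VG} computes the EVD of either matrix from a thin QR factorization and an $r\times r$ eigenvalue problem.

\subsection{Choice of the rank}\label{sec:rank}
We split the rank parameter as $r=r_0+2s$, with integers $r_0\geq0$ and $s\geq1$, and fix a positive number $\zeta\geq\zeta_{r_0}$. A typical choice is $r_0=s=r/3$. We consider three ways of extracting $\tilde K$ from a run of RPC.
\begin{enumerate}
\item The \emph{fixed} approximation is $\tilde K=K_r$.
\item The \emph{stopped} approximation is $\tilde K=K_J$, where $J$ is uniform on $\{r-s,\ldots,r-1\}$ and independent of the pivots.
\item The \emph{tapered} approximation is $\tilde K=s^{-1}\sum_{j=r-s}^{r-1}K_j$. It is obtained by multiplying column $i$ of the Cholesky factor by $\min(1,(r-1-i)/s)^{1/2}$, for $0\leq i<r-1$.
\end{enumerate}
The first is the one analyzed in \cite{VG}, and the second is the same method with a randomly drawn rank. The last two read at most $Nr$ entries of $K$.

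We will need to control the action of the residual only on a few matrices that do not depend on the pivots. For a random $\tilde K$, we therefore define the \emph{mean gain} $\nu$ of its residual as the smallest number such that
\begin{equation}\label{eq:gain}
\Ebb\norm{EB}_F\leq\nu\norm{B}_F\qquad
\text{for every deterministic matrix $B$ with $N$ rows.}
\end{equation}
It satisfies $\norm{\Ebb E}\leq\nu\leq\Ebb\norm{E}$. Working with $\nu$ lets us avoid the logarithmic factors in the bounds for $\norm{E}$.

\begin{theorem}\label{thm:gain}
The stopped and tapered approximations satisfy $\nu\leq\zeta/s$. The fixed approximation satisfies $\nu\leq\sqrt{e(1+\log s)}\,\zeta/s$.
\end{theorem}

\subsection{Safeguarded normalization}\label{sec:safe}
When lower bounds $0<d_*\leq d_{\min}$ and $0<q_*\leq q_{\min}$ are known, a breakdown of the normalization can be excluded altogether. We draw an independent copy $\tilde K'$ of $\tilde K$ and define
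$$\hat d_i=\max\bigl(d_*,(\tilde K'1_N)_i\bigr)\qquad
\hat q_i=\max\bigl(q_*,(\tilde K\hat D^{-1}1_N)_i\bigr)$$
with $\hat D=\diag(\hat d)$ and $\hat Q=\diag(\hat q)$. The \emph{safeguarded} approximation is
\begin{equation}\label{eq:phat}
\hat P=\hat D^{-1}\tilde K\hat Q^{-1}\tilde K\hat D^{-1}.
\end{equation}
Its EVD also costs $O(Nr^2)$, but its rows need not sum exactly to one.

\section{Error bounds}\label{sec:error}
For each normalization we first give a deterministic bound and then a bound for RPC. We end with the lower bounds. Assumptions \ref{asm:kernel} and \ref{asm:psd} are imposed from here on.

\subsection{Symmetric normalization}\label{sec:error-symm}
\begin{theorem}\label{thm:symm}
If $\tilde L$ is well defined, then
$$\Bigl\lvert\,\norm{L-\tilde L}_*-\tr(D^{-1}E)\Bigr\rvert
\leq\frac{\kappa\sqrt N}{\delta_d^2}\norm{E1_N}_2
\leq\frac{N\kappa}{\delta_d^2}\norm{K-\tilde K}.$$
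\end{theorem}

\begin{corollary}\label{cor:symm}
Let $\tilde K$ be any of the approximations of Section \ref{sec:rank}. There is an event $\Omega_0$ of probability at least $1-4N\kappa\nu/d_{\min}^2$ on which $\tilde L$ is well defined, and
$$\Ebb\bigl[\mathbf 1_{\Omega_0}\norm{L-\tilde L}_*\bigr]
\leq\frac{\zeta}{d_{\min}}+\frac{4N\kappa\nu}{d_{\min}^2}.$$
\end{corollary}

\begin{remark}
\
\begin{enumerate}
\item For kernels with constant diagonal, the term $N\kappa\norm{E}/\delta_d^2$ is smaller by a factor $\sqrt N\tr E/\norm{E}$ than the corresponding term in \cite[Theorem 3.2]{VG}.
\item The quantity $\tr(D^{-1}E)$ is the error obtained with exact row sums. Since the estimate is two-sided, the trace of the residual cannot be removed from the error of $\tilde L$. The bistochastic case is different.
\end{enumerate}
\end{remark}

\subsection{Bistochastic normalization}\label{sec:error-bistoch}
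Let $\tilde G=\tilde Q^{-1/2}\tilde K\tilde D^{-1}$. The main result of Vales and Giannakis \cite[Theorem 3.7]{VG} states that a well defined $\tilde P$ satisfies
\begin{equation}\label{eq:old}
\norm{P-\tilde P}_*\leq(1+\norm{\tilde G})\Bigl[
\frac{1}{\sqrt{q_{\min}}d_{\min}}
+\frac{\sqrt N\tr K}{\sqrt{\delta_q}\delta_d^2}
+\frac{\sqrt N\tr K}{2\delta_q^{3/2}\delta_d^2}
\Bigl(1+\frac{\norm K}{\delta_d}\Bigr)\Bigr]\tr(K-\tilde K).
\end{equation}
We prove the following under the same hypotheses.

\begin{theorem}\label{thm:bistoch}
If $\tilde P$ is well defined, then
\begin{equation}\label{eq:new}
\norm{P-\tilde P}_*\leq\frac{20N\kappa}{\delta_q\delta_d^2}\,\norm{K-\tilde K}.
\end{equation}
\end{theorem}

\begin{remark}
\
\begin{enumerate}
\item We have $\norm{\tilde G}\geq1$ because $\tilde P1_N=1_N$. Also $\norm K\geq\delta_d$ and $\delta_q^{-1/2}+\delta_q^{-3/2}\geq2/\delta_q$. The ratio of the bound \eqref{eq:new} to the bound \eqref{eq:old} is therefore at most
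$$\frac{5}{\sqrt N}\cdot\frac{N\kappa}{\tr K}\cdot\frac{\norm{K-\tilde K}}{\tr(K-\tilde K)}.$$
The middle factor equals one for Gaussian and Mat\'ern kernels. It is bounded independently of $N$ for every continuous positive kernel on a compact set.
\item The operator norm suffices because $P$ contains two factors of $K$. The residual in one factor is always multiplied by the other, whose trace is at most $N\kappa$.
\item The factor $\sqrt N$ disappears because we estimate the errors in $d$ and $q$ on average over the samples, and use that no row or column of $KD^{-1}$ has a large Euclidean norm.
\end{enumerate}
\end{remark}

The next result involves only the normalization constants of the exact matrix, and positivity is part of its conclusion.

\begin{corollary}\label{cor:bistoch}
Let $\tilde K$ be a random approximation whose residual has mean gain $\nu$, and set
$$\theta=\frac{N\kappa\nu}{q_{\min}d_{\min}^2}.$$
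\begin{enumerate}
\item There is an event $\Omega$ of probability at least $1-192\theta/q_{\min}$ on which $\tilde d_i\geq\frac78d_i$ and $\tilde q_i\geq\frac57q_i$ for every $i$, and
$$\Ebb\bigl[\mathbf 1_\Omega\norm{P-\tilde P}_*\bigr]\leq40\theta.$$
\item The safeguarded approximation satisfies $\Ebb\norm{P-\hat P}_*\leq20N\kappa\nu/(q_*d_*^2)$.
\end{enumerate}
In particular, for the stopped or tapered RPC approximation and any $t>1$, with probability at least $1-1/t-192N\kappa\zeta/(q_{\min}^2d_{\min}^2s)$ the matrix $\tilde P$ is well defined and
\begin{equation}\label{eq:rpc}
\norm{P-\tilde P}_*\leq\frac{40N\kappa}{q_{\min}d_{\min}^2}\cdot\frac{t\zeta}{s}.
\end{equation}
For the fixed approximation the same holds with $\zeta$ multiplied by $\sqrt{e(1+\log s)}$.
\end{corollary}

\begin{remark}
Suppose that the normalization constants are of their natural size and that $r_0=s=r/3$.
\begin{enumerate}
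\item The bound \eqref{eq:rpc} is of order $\zeta/(Nr)$, whereas that of \cite[Corollary 3.9]{VG} is at best of order $\zeta/\sqrt N$. At the price of three times as many pivots, the gain is of order $r\sqrt N$.
\item The positivity guarantee in \cite{VG} requires a relative trace error $\zeta/N\lesssim N^{-1/2}$. Here $\zeta=\tr K$ is always admissible, so positivity fails with probability $O(1/r)$ for the stopped approximation, regardless of $N$ and of the spectrum.
\item By Mirsky's inequality, the bounds also control the sum of the absolute errors of all eigenvalues.
\end{enumerate}
\end{remark}

\subsection{Lower bounds}\label{sec:lower}
We consider randomized algorithms that access $K$ only by reading entries, chosen adaptively. The computation is unrestricted, and the output $\check P$ may be any $N\times N$ matrix. For a class $\mathcal C$ of matrices, the minimax error is
$$\mathcal R_r(\mathcal C)=\inf\;\sup_{K\in\mathcal C}\Ebb\norm{P-\check P}_*$$
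where the infimum runs over algorithms that read at most $Nr$ entries.

\begin{theorem}\label{thm:minimax}
There is a universal constant $c>0$ with the following property. Suppose that
$$0<\frac{d_*}{N}\leq q_*\leq\frac1{12}\qquad0<\tau\leq N\qquad
\frac{N}{q_*d_*}\leq r'\leq r\leq cN$$
with integers $r'$ and $r$. Let $\mathcal C$ be the class of matrices that satisfy Assumption \ref{asm:kernel}, have unit diagonal, and obey $d_{\min}\geq d_*$, $q_{\min}\geq q_*$ and $\tau_{r'}\leq\tau$. Set
$$\varepsilon_r=\frac{N\tau}{q_*d_*^2\,r}.$$
\begin{enumerate}
\item For every algorithm that reads at most $Nr$ entries, there is $K\in\mathcal C$ for which $\norm{P-\check P}_*\geq c\,\varepsilon_r$ with probability at least $1/9$.
\item If in addition $r\geq12r'\lceil\log_2(8r')\rceil$, then
$$\frac c9\,\varepsilon_r\leq\mathcal R_r(\mathcal C)\leq720\,\varepsilon_r.$$
\item There are $K\in\mathcal C$ and $\tilde K\neq K$ satisfying Assumption \ref{asm:psd}, with $\delta_d\geq d_*$ and $\delta_q\geq q_*$, such that
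$$\norm{P-\tilde P}_*\geq\frac{cN}{q_*d_*^2}\norm{K-\tilde K}.$$
\end{enumerate}
\end{theorem}

\begin{remark}
\
\begin{enumerate}
\item The third statement shows that Theorem \ref{thm:bistoch} is sharp up to a universal constant, jointly in $N$, $\delta_d$ and $\delta_q$.
\item The upper bound in the second statement is attained by the safeguarded approximation. If $\varepsilon_r/q_*$ is below a universal constant, then \eqref{eq:rpc} with $t=20$ shows that the method of \cite{VG} with a randomly drawn rank already has error $O(\varepsilon_r)$ with probability at least $9/10$. By the first statement, this order is optimal at that confidence level.
\item The conditions $d_*/N\leq q_*$ and $\tau\leq N$ lose no generality, by \eqref{eq:qrange} and $\tr K=N$. The lower bound required of $r'$ is independent of $N$ when the normalization constants are of their natural size.
\item Every $K\in\mathcal C$ comes from a kernel of the type considered in \cite{VG}. Take $k(u,u')=\sum_{ij}\psi_i(u)K_{ij}\psi_j(u')$, where $\{\psi_i\}$ is a continuous nonnegative partition of unity with $\psi_i(u_i)=1$.
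\end{enumerate}
\end{remark}

\section{Application}\label{sec:application}
We apply the bounds to algebraic eigenvalue decay, which is the behavior associated with kernels of finite smoothness. Fix $\alpha>1$, $0<a\leq1/12$ and $\Lambda\geq5^\alpha$. Let $\mathcal A$ be the class of matrices that satisfy Assumption \ref{asm:kernel}, have unit diagonal, and obey
$$d_{\min}\geq aN\qquad\lambda_i\leq\Lambda N(i+1)^{-\alpha}\quad\text{for all }i.$$
The restrictions $a\leq1/12$ and $\Lambda\geq5^\alpha$ are used only for the lower bound.

\begin{corollary}\label{cor:decay}
There are positive constants $c_1$ and $C_1$, depending only on $\alpha$, $a$ and $\Lambda$, such that for $144\leq r\leq cN$
$$c_1r^{-\alpha}\leq\mathcal R_r(\mathcal A)\leq C_1r^{-\alpha}.$$
Moreover, let $K\in\mathcal A$ and $t>1$, and use the stopped or tapered approximation with $s=\lfloor r/3\rfloor$. With probability at least $1-1/t-C_1r^{-\alpha}$, the matrix $\tilde P$ is well defined and $\norm{P-\tilde P}_*\leq C_1tr^{-\alpha}$.
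\end{corollary}

\begin{remark}
\
\begin{enumerate}
\item Combining \cite[Corollary 3.9]{VG} with the trace rate of \cite{DG}, which is of optimal order, gives an error bound of order $\sqrt N\,r^{1-\alpha}$ and requires $r\gtrsim N^{1/(2\alpha-2)}$. For $\alpha\leq3/2$ this covers no rank $r=o(N)$.
\item Corollary \ref{cor:decay} shows that $\Theta(N\varepsilon^{-1/\alpha})$ kernel entries are necessary and sufficient for a small expected error $\varepsilon$, as long as this number is below a small multiple of $N^2$. The EVD then costs $O(N\varepsilon^{-2/\alpha})$ operations.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We showed that the trace norm error of a bistochastic kernel approximation is controlled by the operator norm of the kernel residual, with no loss in the size of the dataset. With a randomly drawn rank, the partial Cholesky method attains the best order of error possible for its number of kernel entries.

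We have not determined whether the factor $\sqrt{\log s}$ is needed for the fixed approximation. The matching bounds of Theorem \ref{thm:minimax} also leave out the range in which $r$ is within a logarithmic factor of $r'$. The numerical constants have not been optimized.

\appendix
\section{Randomly pivoted Cholesky}\label{app:rpc}
Write $\bar E_j=\Ebb E_j$ and $\Gamma_j=E_j^2/\tr E_j$, with $\Gamma_j=0$ when $E_j=0$. Averaging the update over the pivot gives the identity of \cite{CETW}
\begin{equation}\label{eq:step}
\Ebb\Gamma_j=\bar E_j-\bar E_{j+1}.
\end{equation}
Since $\norm{E_jB}_F^2=\tr(E_j)\tr(B^\top\Gamma_jB)$, the Cauchy--Schwarz inequality gives, for deterministic $B$,
\begin{equation}\label{eq:cs}
\bigl(\Ebb\norm{E_jB}_F\bigr)^2\leq\zeta_j\tr\bigl(B^\top(\bar E_j-\bar E_{j+1})B\bigr).
\end{equation}
The next lemma follows the expected residual arguments of \cite{CETW,EM}.

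\begin{lemma}\label{lem:mean}
For $j\geq0$ and $s\geq1$ we have $\norm{\bar E_{j+s}}\leq\zeta_j/s$.
\end{lemma}
\begin{proof}
We may assume that $\bar E_{j+s}\neq0$. Let $j\leq l<j+s$. For every vector $v$, Jensen's inequality and \eqref{eq:cs} give $\norm{\bar E_lv}_2^2\leq\zeta_jv^\top(\bar E_l-\bar E_{l+1})v$. Thus $\bar E_{l+1}\leq\bar E_l-\bar E_l^2/\zeta_j$. For $x\geq0$ we have $x-x^2/\zeta_j\leq x/(1+x/\zeta_j)$, and the right side increases with $x$. It follows that $1/\norm{\bar E_{l+1}}\geq1/\norm{\bar E_l}+1/\zeta_j$, and we sum over $l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rpc}(3)]
If $\tau_{r'}=0$, then $E_{r'}=0$, because each pivot lowers the rank of the residual. Otherwise we use the determinant argument of \cite{Epperly}, in the form given in \cite[Lemma 3.1]{FMSXZ}. An ordered sequence $\Ssf$ of $2r'$ pivots has probability $\det K(\Ssf,\Ssf)/\prod_{j<2r'}\tr E_j$. The determinants sum to
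$$(2r')!\sum_{i_0<\cdots<i_{2r'-1}}\lambda_{i_0}\cdots\lambda_{i_{2r'-1}}
\leq(2r')!\,\tau_0\cdots\tau_{r'-1}\frac{\tau_{r'}^{r'}}{r'!}.$$
We always have $\tr E_j\geq\tau_j$. On the event $\tr E_{2r'}>x\tau_{r'}$, the denominator is therefore at least $\tau_0\cdots\tau_{r'-1}(x\tau_{r'})^{r'}$. Hence this event has probability at most $(2r'/x)^{r'}$, and integration over $x$ gives $\zeta_{2r'}\leq4r'\tau_{r'}$.

Next, bound the leading $r'$ eigenvalues of $\bar E_{j+2r'}$ by Lemma \ref{lem:mean}, and the others by $\bar E_{j+2r'}\leq K$. This gives $\zeta_{j+2r'}\leq\zeta_j/2+\tau_{r'}$. Applying this inequality $\lceil\log_2(4r')\rceil$ times, starting at $j=2r'$, proves the claim.
\end{proof}

The first part of the next proof turns a telescoping sum into a bound at a random iterate. This device is familiar from stochastic optimization \cite{GL}.

\begin{proof}[Proof of Theorem \ref{thm:gain}]
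By convexity of the square, \eqref{eq:cs} and Lemma \ref{lem:mean},
$$\Bigl(\frac1s\sum_{j=r-s}^{r-1}\Ebb\norm{E_jB}_F\Bigr)^2
\leq\frac\zeta s\tr\bigl(B^\top(\bar E_{r_0+s}-\bar E_r)B\bigr)
\leq\frac{\zeta^2}{s^2}\norm B_F^2.$$
This is the claim for the stopped approximation. The claim for the tapered one follows from the triangle inequality.

For the fixed approximation, $E_r^2\leq\norm{E_r}E_r$ and the Cauchy--Schwarz inequality give $\nu^2\leq\norm{\bar E_r}\,\Ebb\norm{E_r}$. By Lemma \ref{lem:mean} and monotonicity of the residuals, it suffices to prove
\begin{equation}\label{eq:opnorm}
\Ebb\norm{E_{r_0+s}}\leq ep\,\zeta/s,\qquad p=1+\log s.
\end{equation}
We use the trace moment method of \cite{Epperly}; see also \cite[Lemma 3.3]{FMSXZ}. Condition on $E_{r_0}$, assumed nonzero, and rescale so that $\tr E_{r_0}=1$.

If $E_j\neq0$, then $E_{j+1}=E_j^{1/2}\Pi E_j^{1/2}$ with $\Pi=I-vv^\top$, where $v$ is a random unit vector and $\Ebb[vv^\top\mid E_j]=E_j/\tr E_j$. The matrices $E_{j+1}$ and $\Pi E_j\Pi$ have the same eigenvalues. Jensen's inequality in an eigenbasis of the latter gives $\tr E_{j+1}^{p+1}\leq\tr(\Pi E_j^{p+1})$. Therefore, for $j\geq r_0$,
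$$\Ebb[\tr E_{j+1}^{p+1}\mid E_j]\leq\tr E_j^{p+1}-\frac{\tr E_j^{p+2}}{\tr E_j}
\leq\tr E_j^{p+1}-(\tr E_j^{p+1})^{1+1/p}.$$
The last step uses $\tr E_j\leq1$ and the power mean inequality, with weights proportional to the eigenvalues of $E_j$.

By Jensen's inequality, $y_j=\Ebb[\tr E_j^{p+1}\mid E_{r_0}]$ satisfies $y_{j+1}\leq y_j(1-y_j^{1/p})$. Hence $y_{j+1}^{-1/p}\geq y_j^{-1/p}+1/p$ whenever $y_{j+1}>0$, and so $y_{r_0+s}\leq(p/s)^p$. The conditional mean of $\norm{E_{r_0+s}}$ is then at most $(p/s)^{p/(p+1)}\leq ep/s$. Undoing the rescaling and averaging over $E_{r_0}$ gives \eqref{eq:opnorm}.
\end{proof}

\section{Proofs}\label{app:proof}
We repeatedly use the inequality $\norm{XY}_*\leq\norm X_F\norm Y_F$. Since $0\leq E\leq K$, we also have, for every vector $v$,
\begin{equation}\label{eq:entry}
\abs{(Ev)_i}\leq\sqrt{E_{ii}\,v^\top Ev}\leq\sqrt{\kappa\,v^\top Ev}
\qquad\text{and}\qquad
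\norm E_F^2\leq\tr(EK)\leq N\kappa\norm E.
\end{equation}
The first of these is the usual Cauchy--Schwarz estimate of kernel quadrature. For a random residual and deterministic $v$, the bound $\norm{\Ebb E}\leq\nu$ gives
\begin{equation}\label{eq:moments}
\Ebb\,v^\top Ev\leq\nu\norm v_2^2\qquad\Ebb\norm E_F^2\leq\tr(K\,\Ebb E)\leq N\kappa\nu.
\end{equation}

\subsection{Symmetric normalization}
\begin{proof}[Proof of Theorem \ref{thm:symm}]
As in \cite{VG}, we separate the error made with exact row sums. With $Z=D^{-1/2}-\tilde D^{-1/2}$,
$$L-\tilde L=D^{-1/2}ED^{-1/2}+Z\tilde KD^{-1/2}+\tilde D^{-1/2}\tilde KZ.$$
The first term is positive semidefinite and has trace $\tr(D^{-1}E)$. Since $\abs{Z_{ii}}\leq\abs{d_i-\tilde d_i}/(2\delta_d^{3/2})$ and $\tilde K_{ii}\leq\kappa$,
$$\norm{Z\tilde K^{1/2}}_F^2=\sum_iZ_{ii}^2\tilde K_{ii}\leq\frac{\kappa\norm{E1_N}_2^2}{4\delta_d^3}.$$
Both $\norm{\tilde K^{1/2}D^{-1/2}}_F^2$ and $\norm{\tilde K^{1/2}\tilde D^{-1/2}}_F^2$ are at most $N\kappa/\delta_d$. Each of the last two terms of $L-\tilde L$ thus has trace norm at most $\kappa\sqrt N\norm{E1_N}_2/(2\delta_d^2)$.
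\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:symm}]
Let $\Omega_0=\{\kappa1_N^\top E1_N\leq d_{\min}^2/4\}$. The probability bound follows from \eqref{eq:moments} and Markov's inequality. On $\Omega_0$, \eqref{eq:entry} gives $\delta_d\geq d_{\min}/2$. Now take expectations in Theorem \ref{thm:symm}, using $\Ebb\tr E\leq\zeta$ and $\Ebb\norm{E1_N}_2\leq\nu\sqrt N$.
\end{proof}

\subsection{Bistochastic normalization}
All bistochastic upper bounds follow from one lemma, which does not require the perturbation to be small.

\begin{lemma}\label{lem:main}
Let $\hat d,\hat q\in\Rbb^N$, and let $\underline d,\underline q>0$ be such that, for every $i$,
$$\min(d_i,\hat d_i)\geq\underline d\qquad\min(q_i,\hat q_i)\geq\underline q\qquad
\abs{\hat q_i-q_i}\leq\abs{(\tilde K\hat D^{-1}1_N)_i-q_i}.$$
Then the matrix $\hat P$ defined by \eqref{eq:phat} satisfies
\begin{equation}\label{eq:main}
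\begin{split}
\underline q\,\underline d^2\norm{P-\hat P}_*\leq{}&10\kappa\sqrt N\norm{d-\hat d}_2
+2\kappa\sqrt N\,\underline d\,\norm{E\hat D^{-1}1_N}_2\\
&+6\norm E_F^2+2\sqrt{N\kappa}\,\underline q\,\norm{EQ^{-1}K^{1/2}}_F.
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
Let $A=KD^{-1}$ and $\hat A=\tilde K\hat D^{-1}$, so that $P=A^\top Q^{-1}A$ and $\hat P=\hat A^\top\hat Q^{-1}\hat A$. The entries of $A$ satisfy $0\leq A_{ij}\leq\kappa/d_j$. Its row sums are $q_i$ and its column sums are one. Hence
\begin{equation}\label{eq:rows}
\norm{A(i,:)}_2^2\leq\frac{\kappa q_i}{\underline d}\qquad
\norm{A(:,j)}_2^2\leq\frac{\kappa}{d_j}.
\end{equation}
Put $f=d-\hat d$, $x_j=f_j/\hat d_j$ and $X=\diag(x)$. Since $D\hat D^{-1}=I+X$,
\begin{equation}\label{eq:delta}
\Delta:=\hat A-A=AX-E\hat D^{-1}.
\end{equation}
We expand
$$\hat P-P=\hat A^\top(\hat Q^{-1}-Q^{-1})\hat A+\Delta^\top Q^{-1}\Delta
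+A^\top Q^{-1}\Delta+\Delta^\top Q^{-1}A.$$
The first term is a sum of rank one matrices, one for each row of $\hat A$. Its trace norm is at most
$$2\sum_i\Bigl\lvert\frac1{\hat q_i}-\frac1{q_i}\Bigr\rvert
\bigl(\norm{A(i,:)}_2^2+\norm{\Delta(i,:)}_2^2\bigr)
\leq\frac{2\kappa\norm{\hat q-q}_1}{\underline q\,\underline d}+\frac{2\norm\Delta_F^2}{\underline q}.$$
Here we bounded $\abs{1/\hat q_i-1/q_i}$ by $\abs{\hat q_i-q_i}/(q_i\underline q)$ for the rows of $A$, and by $1/\underline q$ for the rows of $\Delta$. The second term has trace norm at most $\norm\Delta_F^2/\underline q$. Thus
\begin{equation}\label{eq:three}
\underline q\,\underline d^2\norm{P-\hat P}_*\leq2\kappa\,\underline d\,\norm{\hat q-q}_1
+3\underline d^2\norm\Delta_F^2+2\underline q\,\underline d^2\norm{A^\top Q^{-1}\Delta}_*.
\end{equation}
We estimate the three quantities in turn.

By hypothesis, $\norm{\hat q-q}_1\leq\norm{\Delta1_N}_1$. The matrix $A$ is nonnegative with unit column sums, so $\norm{Ax}_1\leq\norm x_1\leq\norm f_1/\underline d$. By \eqref{eq:delta},
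\begin{equation}\label{eq:t1}
\underline d\,\norm{\hat q-q}_1\leq\sqrt N\bigl(\norm f_2+\underline d\,\norm{E\hat D^{-1}1_N}_2\bigr).
\end{equation}

Next, \eqref{eq:rows} and $\abs{1/\hat d_j-1/d_j}\leq1/\underline d$ give
$$\norm{AX}_F^2\leq\kappa\sum_j\frac{f_j^2}{\hat d_j^{\,2}d_j}
=\kappa\sum_j\frac{\abs{f_j}}{\hat d_j}\Bigl\lvert\frac1{\hat d_j}-\frac1{d_j}\Bigr\rvert
\leq\frac{\kappa\norm f_1}{\underline d^2}$$
and therefore
\begin{equation}\label{eq:t2}
\underline d^2\norm\Delta_F^2\leq2\kappa\sqrt N\norm f_2+2\norm E_F^2.
\end{equation}

Finally,
$$A^\top Q^{-1}\Delta=A^\top Q^{-1}(AX)-D^{-1}K^{1/2}(K^{1/2}Q^{-1}E)\hat D^{-1}.$$
From \eqref{eq:rows} we have $\norm A_F^2\leq N\kappa/\underline d$ and $\norm{AX}_F^2\leq\kappa\norm f_2^2/\underline d^3$. Together with $\norm{K^{1/2}}_F^2\leq N\kappa$, these give
\begin{equation}\label{eq:t3}
\underline q\,\underline d^2\norm{A^\top Q^{-1}\Delta}_*\leq\kappa\sqrt N\norm f_2
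+\sqrt{N\kappa}\,\underline q\,\norm{EQ^{-1}K^{1/2}}_F.
\end{equation}
Substituting \eqref{eq:t1}--\eqref{eq:t3} into \eqref{eq:three} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bistoch}]
Apply Lemma \ref{lem:main} with $\hat d=\tilde d$, $\hat q=\tilde q$, $\underline d=\delta_d$ and $\underline q=\delta_q$. We have $d-\tilde d=E1_N$, as well as
$$\delta_d\norm{\tilde D^{-1}1_N}_2\leq\sqrt N\qquad\delta_q\norm{Q^{-1}K^{1/2}}_F\leq\sqrt{N\kappa}.$$
Using also \eqref{eq:entry}, the four terms on the right of \eqref{eq:main} are at most $10$, $2$, $6$ and $2$ times $N\kappa\norm E$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bistoch}]
Let $v=D^{-1}1_N$ and $\eta=q_{\min}/8\leq1/8$, and define
$$\xi=\frac{\kappa1_N^\top E1_N}{d_{\min}^2}+\kappa v^\top Ev+\frac{\norm E_F^2}{d_{\min}^2}
\qquad\Omega=\{\xi\leq\eta^2\}.$$
By \eqref{eq:moments}, $\Ebb\xi\leq3N\kappa\nu/d_{\min}^2=3q_{\min}\theta$. Markov's inequality gives the stated probability of $\Omega$.

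We now work on $\Omega$, where $\norm E\leq\eta d_{\min}$. Let $f=d-\tilde d=E1_N$. By \eqref{eq:entry}, $\abs{f_i}\leq\eta d_{\min}$. Hence $\tilde d_i\geq\frac78d_i$, and $x_i=f_i/\tilde d_i$ satisfies $\abs{x_i}\leq1/7$. The vector $z=\tilde D^{-1}1_N-v$ has entries $f_i/(d_i\tilde d_i)$, so
\begin{equation}\label{eq:z}
\norm z_2\leq\frac{8\norm{E1_N}_2}{7d_{\min}^2}
\leq\frac{8\sqrt{\norm E\,1_N^\top E1_N}}{7d_{\min}^2}.
\end{equation}
By \eqref{eq:delta}, $\tilde q-q=Ax-Ev-Ez$. Since $A$ is nonnegative with row sums $q_i$, we have $\abs{(Ax)_i}\leq q_i/7$. By \eqref{eq:entry} and \eqref{eq:z},
$$\abs{(Ev)_i}\leq\eta\qquad
\abs{(Ez)_i}\leq\sqrt{\kappa\norm E}\,\norm z_2\leq\tfrac87\eta^2\leq\tfrac17\eta.$$
It follows that $\abs{\tilde q_i-q_i}\leq q_i/7+8\eta/7\leq2q_i/7$.

Lemma \ref{lem:main} therefore applies to $\tilde P$ on $\Omega$, with $\underline d=\frac78d_{\min}$ and $\underline q=\frac57q_{\min}$. In the second term of \eqref{eq:main}, the residual acts on a vector that depends on $E$. To remove this dependence we use \eqref{eq:z} to write, on $\Omega$,
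$$\norm{E\tilde D^{-1}1_N}_2\leq\norm{Ev}_2+\norm E\norm z_2
\leq\norm{Ev}_2+\frac{\norm{E1_N}_2}{7d_{\min}}.$$
Taking expectations with \eqref{eq:gain} and \eqref{eq:moments} gives
$$\Ebb\bigl[\mathbf 1_\Omega\norm{P-\tilde P}_*\bigr]
\leq\frac75\cdot\frac{64}{49}\Bigl(10+\frac{16}7+6+2\Bigr)\theta\leq40\theta.$$
This proves the first statement.

For the safeguarded approximation, taking the maximum with $d_*$ or $q_*$ cannot increase the distance to $d_i$ or $q_i$. Thus Lemma \ref{lem:main} applies with $\underline d=d_*$ and $\underline q=q_*$, and $\norm{d-\hat d}_2\leq\norm{(K-\tilde K')1_N}_2$. Since $\hat D$ is independent of $E$, conditioning on $\hat D$ gives $\Ebb\norm{E\hat D^{-1}1_N}_2\leq\nu\sqrt N/d_*$. The four terms of \eqref{eq:main} then have means at most $10$, $2$, $6$ and $2$ times $N\kappa\nu$, which proves the second statement.

The claims for RPC follow from the first statement, Theorem \ref{thm:gain} and Markov's inequality.
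\end{proof}

\subsection{Lower bounds}\label{app:lower}
We hide a partition of the samples in a perturbation of small trace. Hidden blocks are a standard source of entry lower bounds \cite{MW}, and recovering $R$ clusters among $n$ items is known to require $\Omega(nR)$ pairwise queries \cite{DKMR,MS}. We need a version in which the clusters are exactly balanced and only a coarsening of them is to be recovered, approximately. We prove this version first.

Let $n=bR\geq100$, and let $g\geq2$ divide $R$. Split a set of $R$ \emph{labels} into $g$ \emph{groups} of equal size. Consider $n$ \emph{anchors} with known labels and $n$ \emph{probes} with unknown labels, such that each label is carried by exactly $b$ anchors and $b$ probes. For such a labeling $\ell$, the group of an item means the group of its label. We write $\dist(\ell,\ell')$ for the number of probes whose groups differ under $\ell$ and $\ell'$. A \emph{query} asks whether two items have the same label.

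\begin{lemma}\label{lem:query}
Let $\ell$ be a uniformly random labeling. If a deterministic adaptive algorithm makes at most $T\leq10^{-5}nR$ queries and returns a labeling $\check\ell$, then
$$\Pbb\{\dist(\ell,\check\ell)\geq n/10\}\geq1/9.$$
\end{lemma}
\begin{proof}
We may assume that every query involves two distinct items, at least one of them a probe. Identify anchors that have the same label, and draw an edge for every positive answer. Call a query a \emph{merge} if it adds an edge between different components, and call a probe \emph{hit} if it takes part in a query with a positive answer. The first positive answer involving a given probe is a merge, so there are at most twice as many hit probes as merges.

We first show that few probes are hit. Let $h=\lceil n/100\rceil\leq n/4$. Prescribing the times of the first $h$ merges determines all queries and answers up to the last of them. Indeed, an answer is then positive exactly when its time is prescribed or its two items are already connected. Each set of times therefore determines a forest with $h$ edges, along which the labels must agree.

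This is impossible if a tree contains two different anchor vertices. Otherwise, root each tree at its anchor if it has one, and reveal the labels of the at most $2h$ probes in the forest, moving away from the roots. Each of the $h$ nonroot vertices matches its parent with conditional probability at most $b/(n-2h)\leq2/R$. The probability of at least $h$ merges is thus at most
$$\binom Th\Bigl(\frac2R\Bigr)^h\leq\Bigl(\frac{2eT}{hR}\Bigr)^h\leq\frac1{100}.$$
With fewer than $h$ merges, fewer than $n/50$ probes are hit. Consequently, a uniformly random probe is hit with probability at most $3/100$.

Now draw probes $i$ and $i'$ uniformly, independently of each other and of $\ell$. Let $\ell'$ be obtained by exchanging their labels, so that $(\ell',i,i')$ has the same distribution as $(\ell,i,i')$. Let $\mathcal G$ be the event that, in the run on $\ell$,
\begin{enumerate}
\item $i$ and $i'$ lie in different groups;
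\item neither of them is hit;
\item no query pairs $i$ with an item of label $\ell(i')$, or $i'$ with an item of label $\ell(i)$.
\end{enumerate}
The first condition fails with probability $1/g\leq1/2$, and the second with probability at most $6/100$. The mean number of queries involving $i$ is at most $2T/n$, and $\ell(i')$ is uniform given $\ell$ and $i$. By symmetry, the third condition fails with probability at most $4T/(nR)$. Therefore $\Pbb(\mathcal G)\geq2/5$.

On $\mathcal G$, every query of the run has the same answer under $\ell'$, so the two runs return the same output. That output puts $i$ in the wrong group for at least one of $\ell$ and $\ell'$. Hence $2\,\Ebb\dist(\ell,\check\ell)/n\geq2/5$. A random variable with values in $[0,n]$ and mean at least $n/5$ is at least $n/10$ with probability at least $1/9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Construction.}
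Let $g=\lfloor N/(64q_*d_*)\rfloor$. Since $q_*d_*\leq N/144$, we have
$$g\geq2\qquad g\geq\frac{N}{96q_*d_*}\qquad2g+1\leq r'\leq r.$$
Choose a multiple $R$ of $g$ with $10^6r\leq R\leq2\cdot10^6r$. For small enough $c$ we have $R\leq N/8$, so there is a multiple $n=bR$ of $R$ in $[N/8,N/4]$. The integer $m=n/g$ satisfies $b\leq m$ and $8q_*d_*\leq m\leq24q_*d_*$.

Divide the $N$ indices into $n$ anchors, $n$ probes and $N-2n$ \emph{bulk} indices. Partition the anchors into $g$ cells according to their groups. Partition the probes into $g$ further cells of size $m$, in a fixed way that does not depend on the labeling. Let $V_{ij}=1$ if $i$ and $j$ share a cell, and $(W_\ell)_{ij}=1$ if they share a label under $\ell$. All other entries are zero, including those in bulk rows and columns. Both matrices are positive semidefinite. Set
$$\beta=\frac{2d_*}N\leq\frac16\qquad\sigma=\frac{\tau}{4N}\leq\frac14\qquad
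\gamma=1-\beta^2-\sigma\geq\frac12.$$
Let $w$ equal $1$ on the bulk and $\beta$ elsewhere, and define
$$K^\ell=ww^\top+M_\ell\qquad M_\ell=\gamma V+\sigma W_\ell.$$

\emph{Membership in the class.}
The matrix $K^\ell$ is positive semidefinite, with positive entries and unit diagonal. The rank of $ww^\top+\gamma V$ is at most $2g+1\leq r'$, so $\tau_{r'}\leq\sigma\tr W_\ell=2n\sigma\leq\tau$.

Outside the bulk, every row of $M_\ell$ has the sum $\rho=\gamma m+2\sigma b$, and
$$4q_*d_*\leq m/2\leq\rho\leq5m/4\leq30q_*d_*.$$
Let $\omega=w^\top1_N\in[N/2,N]$. Then $d_i=\omega\geq d_*$ on the bulk, while elsewhere $d_i$ equals
$$\bar d=\beta\omega+\rho\in[d_*,2d_*+\rho]\subset[d_*,5d_*].$$
Let $\omega'=w^\top D^{-1}1_N=(N-2n)/\omega+2n\beta/\bar d$. The first summand lies in $[1/2,1]$ and the second in $[0,1]$. Thus $q_i=\omega'\geq1/2$ on the bulk, while elsewhere $q_i$ equals $\bar q=\beta\omega'+\rho/\bar d$, with
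$$q_*\leq\frac{4q_*}{2+4q_*}\leq\frac{\rho}{2d_*+\rho}\leq\bar q\leq4q_*+30q_*=34q_*.$$
Hence $K^\ell\in\mathcal C$, and the matrices $D$ and $Q$ do not depend on $\ell$.

\emph{Separation.}
Let $P^\ell$ be the bistochastic normalization of $K^\ell$. The vector $M_\ell Q^{-1}w$ vanishes on the bulk and equals $\beta\rho/\bar q$ elsewhere, so it does not depend on $\ell$ either. It follows that
$$P^\ell-P^{\ell'}=\frac{M_\ell^2-M_{\ell'}^2}{\bar q\,\bar d^{\,2}}.$$
Let $U$ and $H_\ell$ be the $n\times g$ indicator matrices of the groups of the anchors and of the probes, so that $\norm U=\norm{H_\ell}=\sqrt m$. Let $V'$ be the block of $V$ on the probes. Listing anchors before probes and omitting the bulk, we have
$$M_\ell\begin{bmatrix}U\\0\end{bmatrix}=\begin{bmatrix}(\gamma m+\sigma b)U\\\sigma bH_\ell\end{bmatrix}\qquad
M_\ell\begin{bmatrix}0\\H_\ell\end{bmatrix}=\begin{bmatrix}\sigma bU\\(\gamma V'+\sigma bI)H_\ell\end{bmatrix}.$$
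The probe block of $M_\ell^2\bigl[\begin{smallmatrix}U\\0\end{smallmatrix}\bigr]$ is therefore $\sigma b(\rho I+\gamma V')H_\ell$. Since $\norm{(\rho I+\gamma V')^{-1}}\leq1/\rho$,
$$\sqrt m\,\norm{M_\ell^2-M_{\ell'}^2}_*\geq\sigma b\rho\,\norm{H_\ell-H_{\ell'}}_*.$$
On the other hand, $2\dist(\ell,\ell')=\norm{H_\ell-H_{\ell'}}_F^2\leq2\sqrt m\,\norm{H_\ell-H_{\ell'}}_*$. With $\rho\geq m/2$ and $\bar q\,\bar d^{\,2}\leq850q_*d_*^2$, we conclude that
\begin{equation}\label{eq:sep}
\norm{P^\ell-P^{\ell'}}_*\geq\frac{\sigma b}{1700\,q_*d_*^2}\dist(\ell,\ell').
\end{equation}

\emph{First statement.}
Fix the random seed of the algorithm and draw $\ell$ uniformly. Each entry of $K^\ell$ is determined by at most one query, and $Nr\leq8nr\leq10^{-5}nR$. Given the output $\check P$, let $\check\ell$ minimize $\norm{P^{\check\ell}-\check P}_*$, with a fixed rule for ties. Then $\norm{P^\ell-\check P}_*\geq\frac12\norm{P^\ell-P^{\check\ell}}_*$. By Lemma \ref{lem:query} and \eqref{eq:sep}, with probability at least $1/9$,
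$$\norm{P^\ell-\check P}_*\geq\frac{\sigma bn}{34000\,q_*d_*^2}
=\frac{\tau n^2}{136000\,NR\,q_*d_*^2}\geq c\,\varepsilon_r$$
for a small enough universal $c$, because $n\geq N/8$ and $R\leq2\cdot10^6r$. Averaging over the seed shows that some fixed $\ell$ has the required property.

\emph{Second statement.}
The lower bound follows from the first statement. For the upper bound, use the safeguarded normalization of the stopped approximation with $r_0=s=\lfloor r/6\rfloor\geq r/12$. The two runs of RPC read at most $6sN\leq Nr$ entries. By Theorem \ref{thm:rpc}(3) we may take $\zeta=3\tau$, so $\nu\leq36\tau/r$ by Theorem \ref{thm:gain}. Corollary \ref{cor:bistoch}(2) then bounds the expected error by $720\,\varepsilon_r$.

\emph{Third statement.}
Let $\tilde K=ww^\top+\gamma V$. For every $\ell$, the residual $K^\ell-\tilde K=\sigma W_\ell$ is positive semidefinite and has norm $2\sigma b$. The above computation of $d$ and $q$, with $\gamma m\geq m/2$ in place of $\rho$, gives $\tilde d_i\geq d_*$ and $\tilde q_i\geq q_*$. Choose two labelings with $\dist(\ell,\ell')=n$, for example by permuting the groups of the probes cyclically. Since $\tilde P$ is the same for both, \eqref{eq:sep} shows that one of them satisfies
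$$\norm{P^\ell-\tilde P}_*\geq\frac{\sigma bn}{3400\,q_*d_*^2}
\geq\frac{N\norm{K^\ell-\tilde K}}{54400\,q_*d_*^2}.$$
This completes the proof.
\end{proof}

\subsection{Algebraic eigenvalue decay}
\begin{proof}[Proof of Corollary \ref{cor:decay}]
For $K\in\mathcal A$, \eqref{eq:qrange} gives $q_{\min}\geq a$. If $r_0\geq s$, then Theorems \ref{thm:rpc}(2) and \ref{thm:gain} give $\nu\leq C_\alpha\Lambda Ns^{-\alpha}$ for the stopped and tapered approximations, with $C_\alpha$ depending only on $\alpha$. Thus $\theta\leq C_\alpha\Lambda a^{-3}s^{-\alpha}$, and the claim about $\tilde P$ follows from Corollary \ref{cor:bistoch}(1) and Markov's inequality. The upper bound on $\mathcal R_r(\mathcal A)$ follows from Corollary \ref{cor:bistoch}(2), with $d_*=aN$, $q_*=a$ and $r_0=s=\lfloor r/6\rfloor$.

For the lower bound, use the matrices $K^\ell$ of Appendix \ref{app:lower} with $d_*=N/12$, $q_*=1/12$ and $r'=144$, so that $g=2$. The choice of $R$ does not depend on $\tau$, so we may take $\tau=NR^{1-\alpha}$. The matrix $ww^\top+\gamma V$ has rank at most five, while $\sigma W_\ell$ has rank $R$ and norm $2\sigma b\leq NR^{-\alpha}$. By Weyl's inequalities, the eigenvalues of $K^\ell$ satisfy
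$$\lambda_i\leq N\quad(i<5)\qquad\lambda_i\leq NR^{-\alpha}\quad(5\leq i<R+5)\qquad\lambda_i=0\quad(i\geq R+5).$$
In each case $\lambda_i\leq5^\alpha N(i+1)^{-\alpha}$, so $K^\ell\in\mathcal A$. The proof of Theorem \ref{thm:minimax}(1) now gives
$$\mathcal R_r(\mathcal A)\geq\frac c9\,\varepsilon_r=\frac{12^3c}{9}\cdot\frac{R^{1-\alpha}}r\geq c_1r^{-\alpha}$$
because $R\leq2\cdot10^6r$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CETW}
Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber,
Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations,
\emph{Comm. Pure Appl. Math.}, \textbf{78} (2025). arXiv:2207.06503.

\bibitem{CH}
R. R. Coifman and M. J. Hirn,
Bi-stochastic kernels via asymmetric affinity functions,
\emph{Appl. Comput. Harmon. Anal.}, \textbf{35} (2013), 177--180.

\bibitem{DKMR}
S. Davidson, S. Khanna, T. Milo and S. Roy,
Top-$k$ and clustering with noisy comparisons,
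\emph{ACM Trans. Database Syst.}, \textbf{39} (2014).

\bibitem{DG}
R. Divan and M. A. Gilles,
Convergence rates of randomly pivoted methods for low-rank approximation,
arXiv:2609.06287.

\bibitem{Epperly}
E. N. W. Epperly,
A new analysis of the randomly pivoted Cholesky algorithm,
arXiv:2608.20633.

\bibitem{EM}
E. N. Epperly and E. Moreno,
Kernel quadrature with randomly pivoted Cholesky,
\emph{Adv. Neural Inf. Process. Syst.}, \textbf{36} (2023). arXiv:2306.03955.

\bibitem{FMSXZ}
Q. Fang, J. Mou, L. Shi, M. Xu and R. Zhang,
Kernel interpolation with continuous randomly pivoted Cholesky,
arXiv:2612.40473.

\bibitem{Fowlkes}
C. Fowlkes, S. Belongie, F. Chung and J. Malik,
Spectral grouping using the Nystr\"om method,
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, \textbf{26} (2004), 214--225.

\bibitem{GL}
S. Ghadimi and G. Lan,
Stochastic first- and zeroth-order methods for nonconvex stochastic programming,
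\emph{SIAM J. Optim.}, \textbf{23} (2013), 2341--2368.

\bibitem{MS}
A. Mazumdar and B. Saha,
Clustering with noisy queries,
\emph{Adv. Neural Inf. Process. Syst.}, \textbf{30} (2017). arXiv:1706.07510.

\bibitem{MW}
C. Musco and D. P. Woodruff,
Sublinear time low-rank approximation of positive semidefinite matrices,
\emph{Proc. 58th IEEE Symposium on Foundations of Computer Science}, 2017. arXiv:1704.03371.

\bibitem{PA}
F. Pourkamali-Anaraki,
Scalable spectral clustering with Nystr\"om approximation: Practical and theoretical aspects,
\emph{IEEE Open J. Signal Process.}, \textbf{1} (2020). arXiv:2006.14470.

\bibitem{VG}
C. Vales and D. Giannakis,
Accelerated decomposition of bistochastic kernel matrices by low rank approximation,
arXiv:2510.26574.

\bibitem{WGM}
S. Wang, A. Gittens and M. W. Mahoney,
Scalable kernel $k$-means clustering with Nystr\"om approximation: Relative-error bounds,
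\emph{J. Mach. Learn. Res.}, \textbf{20} (2019). arXiv:1706.02803.

\end{thebibliography}
\end{document}
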